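\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Lang}{\ensuremath{\forall^{\pi}_{0,2}}}
\newcommand{\One}{\ensuremath{\forall^{\pi}_{0}}}
\newcommand{\VN}{\mathcal{V}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\range}{\operatorname{range}}

\title{A short decidability proof for a quantified fragment\\
of set theory with ordered pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The language \Lang{} is a two-sorted fragment of set theory with
ordered pairs and unnested restricted quantifiers. Cantone and Longo
showed that its satisfiability problem is in \textsc{NExpTime}, and is
\textsc{NP}-complete when quantifier prefixes have bounded length.
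Their argument relies on the decision procedure for another fragment.
We give a short self-contained proof, which restricts a model to
quadratically many sets and turns the resulting finite structure back
into a model by a single recursion. The proof also lowers the general
upper bound to $\Sigma_2^p$, which is optimal. Finally, we shorten the
proof that inclusions in a domain, range, image, or composition make
the language undecidable, using one such literal instead of two.
\end{abstract}

\section{Introduction}

\emph{Computable Set Theory} seeks algorithms that test formulae of
restricted forms for satisfiability in the universe of sets. It began
with the unquantified language \emph{Multi-Level Syllogistic}
\cite{FOS80}. Restricted quantifiers followed with the language
$\forall_0$ of \cite{BFOS81}, in which one may quantify over the
members of a free variable, but not over those of a quantified one.
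For prefixes of bounded length, the corresponding decision problem was
shown to be \textsc{NP}-complete in \cite{COP90}.

Applications to knowledge representation call for relations as well as
sets, and have led to two extensions of $\forall_0$ with ordered pairs
(see also \cite{Lon11}). In the one-sorted language \One{} of Cantone,
Longo, and Nicolosi Asmundo \cite{CLN11}, the members of each set are
divided into pairs and non-pairs. The language \Lang{} of Cantone and
Longo \cite{CL12} has instead a second sort of variables, ranging over
\emph{maps}, i.e., sets of pairs. It can express Boolean operations,
singletons, Cartesian products, inverses, and many other constructs.
The main result of \cite{CL12} is that satisfiability for \Lang{} is
decidable in non-deterministic exponential time, and is
\textsc{NP}-complete for prefixes of bounded length. The journal
version \cite{CL14} announces the same bounds; our comparisons refer
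to the text of \cite{CL12}.

The proof in \cite{CL12} normalizes the formula, establishes an
invariance under changes of the pairing function, and translates into
\One, using a pairing function tailored to the given model to keep
pairs and non-pairs apart. The whole task of producing a finite
certificate of satisfiability is then left to \cite{CLN11}.

In this paper we produce the certificate directly. A \Lang-formula
cannot ask whether a set is a pair, and a map never occurs in it as a
member of anything. Hence maps can be treated as plain binary
relations, to be encoded after all the sets have been built, and it is
harmless if one of these sets happens to be a pair. The normal form,
the change of pairing function, the separation of pairs from
non-pairs, and the appeal to \cite{CLN11} all become unnecessary.
What remains is to select finitely many witnesses from a model and to
realize a finite acyclic graph by sets.

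Both techniques are classical. The first is the substructure argument
for the Bernays--Sch\"onfinkel class (cf.\ \cite{BGG97}). The second
is Mostowski's collapse, with extra members inserted to keep nodes
distinct. It is a standard tool of Computable Set Theory (cf.\
\cite{BFOS81,COP90}), and the closest precedents for our construction
are the skeletal representations and realizations of \cite{CLN11}. Our
contribution is to show that \Lang{} needs this tool only in its
plainest form, with no pairs in the recursion. The direct argument
also gives the exact complexity of the problem: it is
$\Sigma_2^p$-complete.

Sections~\ref{PREL} and~\ref{LANG} fix the notation and recall the
language. Section~\ref{DECPROC} proves the main theorem, and recovers
the linear-time reduction of \cite{CL12} as a corollary.
Section~\ref{UNDEC}, which is independent of it, treats the
undecidable extensions. Section~\ref{CONC} contains closing remarks.

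\section{Preliminaries}\label{PREL}

We work in ZFC and denote by $\VN$ the von Neumann universe. If
$u\in v$, then $u$ has smaller rank than $v$. Natural numbers are von
Neumann ordinals, so each $k\in\omega$ has exactly $k$ members.

A \emph{pairing function} is an injective binary operation $\pi$ on
$\VN$ such that $\{\pi(u',v') : u'\in u,\ v'\in v\}$ is a set for all
$u,v$. An example is $\pi_{\mathsf{Kur}}(u,v)=\{\{u\},\{u,v\}\}$. The
values of $\pi$ are called \emph{pairs}.

There are two sorts of variables: \emph{set variables} $x,y,z,\dots$
and \emph{map variables} $f,g,\dots$. An \emph{interpretation} $I$
specifies a pairing function $\pi^I$, a set $Ix$ for each set variable
$x$, and a set $If$ of pairs for each map variable $f$.

\section{The language \Lang}\label{LANG}

The \emph{atoms} of \Lang{} are
\[
x\in y,\qquad x=y,\qquad [x,y]\in f,\qquad f=g.
\]
A \emph{simple-prenex formula} with prefix length $k\ge 0$ has the form
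\begin{equation}\label{PRENEX}
(\mathsf{Q}x_1\in z_1)\dots(\mathsf{Q}x_r\in z_r)
(\mathsf{Q}[x_{r+1},y_{r+1}]\in f_{r+1})\dots
(\mathsf{Q}[x_k,y_k]\in f_k)\,\delta,
\end{equation}
where $\mathsf{Q}$ is $\forall$ throughout or $\exists$ throughout,
$\delta$ is a Boolean combination of atoms, and none of
$z_1,\dots,z_r$ is quantified in (\ref{PRENEX}). By renaming, we assume
that different quantifiers bind different variables.

A \emph{\Lang-formula} $\varphi$ is a Boolean combination of
simple-prenex formulae, which we call its \emph{constituents}. We write
$|\varphi|$ for its number of symbols. A conjunction of universal
simple-prenex formulae is a \emph{normalized conjunction}.

An interpretation $I$ evaluates formulae in the usual way, with $[x,y]$
denoting $\pi^I(Ix,Iy)$. If $\varphi$ comes out true, then $I$ is a
\emph{model} of $\varphi$, written $I\models\varphi$. The
\emph{satisfiability problem} asks whether a given formula has a model.

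A \emph{witness} for (\ref{PRENEX}) is a tuple of values for its bound
variables which meets the restrictions in the prefix and makes $\delta$
true if $\mathsf{Q}$ is $\exists$, and false if $\mathsf{Q}$ is
$\forall$. (If $k=0$, the tuple is empty and we take $\mathsf{Q}$ to be
$\forall$.) Being a witness is a quantifier-free condition, and the
truth value of a constituent depends only on whether it has a witness.

\section{A decision procedure for \Lang}\label{DECPROC}

Fix a \Lang-formula $\varphi$. Our certificates are the following
finite structures.

\begin{definition}
A \emph{diagram} $G$ consists of \emph{nodes} $1,\dots,n$, with
$n\ge0$, a binary relation $E$ on the nodes, a node $Gx$ for each free
set variable $x$ of $\varphi$, and a binary relation $Gf$ on the nodes
for each map variable $f$ of $\varphi$. The nodes $Gx$ are said to be
\emph{named}. We require that
\begin{itemize}
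\item[(G1)] $i\mathrel{E}j$ implies $i<j$;
\item[(G2)] distinct named nodes have distinct sets of
$E$-predecessors.
\end{itemize}
We write $G\models\varphi$ if $\varphi$ is true when set variables
range over nodes, $x\in y$ is read as $x\mathrel{E}y$, $[x,y]\in f$ as
$(x,y)\in Gf$, and $=$ as equality of nodes or of relations.
\end{definition}

An \emph{embedding} of $G$ into an interpretation $I$ is an injection
$e$ from the nodes into $\VN$ such that
\begin{gather}
e(Gx)=Ix,\qquad
i\mathrel{E}j \Leftrightarrow e(i)\in e(j),\qquad
(i,j)\in Gf \Leftrightarrow \pi^I(e(i),e(j))\in If, \label{EMB}\\
Gf=Gg \Leftrightarrow If=Ig, \label{MAPEQ}
\end{gather}
for all nodes $i,j$ and all free variables $x,f,g$ of $\varphi$. An
embedding preserves the truth value of every atom. So a tuple of nodes
is a witness in $G$ exactly when its image is a witness in $I$, and
therefore:
\begin{itemize}
\item[$(*)$] \emph{If every constituent with a witness in $I$ has one
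whose entries lie in the range of $e$, then $G\models\varphi$ if and
only if $I\models\varphi$.}
\end{itemize}
We apply this observation once in each direction.

\begin{lemma}\label{EXTRACT}
If $\varphi$ has a model, then $\varphi$ is true in a diagram with at
most $|\varphi|^2$ nodes.
\end{lemma}

\begin{proof}
Let $I\models\varphi$. Form a set $W$ by collecting
\begin{itemize}
\item[(a)] the values of the free set variables of $\varphi$;
\item[(b)] for any two different such values, one member of their
symmetric difference;
\item[(c)] for any two different values of map variables of $\varphi$,
the two components of one pair in their symmetric difference;
\item[(d)] for each constituent that has a witness in $I$, the entries
of one witness.
\end{itemize}
If $\varphi$ has $s$ free set variables, $m$ map variables, and $q$
bound variables, then
\[
|W|\le s+\binom{s}{2}+2\binom{m}{2}+q\le (s+m+q)^2\le|\varphi|^2 .
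\]
List $W$ without repetitions as $e(1),\dots,e(n)$, in order of
non-decreasing rank, and define $G$ by (\ref{EMB}). The ordering gives
(G1), item (b) gives (G2), and item (c) gives (\ref{MAPEQ}). By (d)
and $(*)$, we have $G\models\varphi$.
\end{proof}

\begin{lemma}\label{REALIZE}
If $\varphi$ is true in a diagram, then for every pairing function
$\pi$ it has a model $I$ with $\pi^I=\pi$. Moreover, $I$ can be chosen
so that the values of the set variables, and the components of the
pairs in the values of the map variables, are hereditarily finite.
\end{lemma}

\begin{proof}
Let $G\models\varphi$, where $G$ has $n$ nodes. By (G1), we can define
hereditarily finite sets $e(1),\dots,e(n)$ by the recursion
\[
e(j)=
\begin{cases}
\{e(i): i\mathrel{E}j\} & \text{if $j$ is named,}\\
\{e(i): i\mathrel{E}j\}\cup\{n+j\} & \text{otherwise.}
\end{cases}
\]
Call $n+j$ the \emph{tag} of the unnamed node $j$. Each $e(i)$ has at
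most $i\le n$ members and each tag has more than $n$, so no $e(i)$ is a
tag. Hence the tag of $j$ belongs to $e(k)$ only for $k=j$.

Suppose that $e$ is not injective, and take the least $k$ such that
$e(j)=e(k)$ for some $j<k$. Both nodes are named, since otherwise a tag
would tell the two sets apart. Their predecessors lie below $k$, where
$e$ is injective. So $j$ and $k$ have the same predecessors,
contradicting (G2). Thus $e$ is injective and, as no $e(i)$ is a tag,
$e(i)\in e(j)$ holds exactly when $i\mathrel{E}j$.

Put $\pi^I=\pi$ and
\[
Ix=e(Gx),\qquad If=\{\pi(e(i),e(j)) : (i,j)\in Gf\}
\]
for the free variables of $\varphi$, and assign $\emptyset$ to all
other variables. Since $\pi$ is injective, $e$ embeds $G$ into $I$.
In a constituent (\ref{PRENEX}) each $z_i$ is free, so the node $Gz_i$
is named and all members of $Iz_i$ lie in the range of $e$. So do the
components of the pairs in each $If$. Hence every witness in $I$ has
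its entries in the range of $e$, and $(*)$ gives $I\models\varphi$.
\end{proof}

The main theorem now follows by guessing a diagram.

\begin{theorem}\label{MAIN}
The satisfiability problem for \Lang-formulae is in
$\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$, and in particular in
\textsc{NExpTime}. For each fixed $h\ge0$, its restriction to formulae
whose prefixes have length at most $h$ is \textsc{NP}-complete.
\end{theorem}

\begin{proof}
By Lemmas~\ref{EXTRACT} and~\ref{REALIZE}, $\varphi$ is satisfiable if
and only if it is true in a diagram with at most $|\varphi|^2$ nodes.
Such a diagram can be guessed, and (G1) and (G2) checked, in polynomial
time. To evaluate $\varphi$ in it, it suffices to know which
constituents have a witness. This takes one \textsc{NP} query per
constituent, which gives the bound $\Sigma_2^p$.

Without an oracle, one can try all tuples of nodes. If the prefixes
have length at most $h$, there are at most $|\varphi|^{4h}$ tuples per
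constituent. This takes polynomial time for fixed $h$, and exponential
time in general, as we may take $h=|\varphi|$.

Finally, propositional satisfiability reduces to the case $h=0$:
replace each propositional letter $p_i$ by the atom $x_i=a$, where $a$
and the $x_i$ are distinct set variables.
\end{proof}

This completes the proof of the main result. We add two complements.
The first shows that the upper bound is optimal.

\begin{corollary}
The satisfiability problem for \Lang-formulae is $\Sigma_2^p$-complete.
\end{corollary}

\begin{proof}
Deciding the truth of
$\exists p_1\dots p_r\,\forall q_1\dots q_k\,P$, with $P$
propositional, is $\Sigma_2^p$-complete \cite{Sto76,Wra76}. Obtain $P'$
from $P$ by replacing $p_i$ with $x_i=a$ and $q_j$ with $y_j=a$, and
consider
\[
a\in z\ \wedge\ b\in z\ \wedge\ a\ne b\ \wedge\
(\forall y_1\in z)\dots(\forall y_k\in z)P'.
\]
A model of this formula determines truth values for the $p_i$. With
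these values $P$ holds for all values of the $q_j$, because each $y_j$
can be $a$ or $b$. Conversely, such truth values for the $p_i$ give a
model: take $a=1$, $b=0$, $z=\{0,1\}$, and let $x_i\in\{0,1\}$ be the
value of $p_i$.
\end{proof}

The second complement is the reduction asserted in
\cite[Theorem~1]{CL12}, which is no longer needed for decidability.
The language \One{} has only set variables, and uses the term
$\bar\pi(z)$ for the set of members of $z$ that are not pairs. Its
atoms are $x\in\bar\pi(z)$, $[x,y]\in z$, and $x=y$. Its formulae are
conjunctions of prenex formulae with quantifiers
$(\forall x\in\bar\pi(z))$ and $(\forall[x,y]\in z)$, where no such $z$
is itself quantified.

\begin{corollary}
Satisfiability of normalized \Lang-conjunctions reduces in linear time
to satisfiability of \One-formulae.
\end{corollary}

\begin{proof}
We use the translation of \cite{CL12}, less one group of conjuncts.
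Given $\varphi$, replace each $x\in y$ between set variables, in atoms
and in quantifiers, by $x\in\bar\pi(y)$. Then replace each map variable
$f$ by a fresh set variable $x_f$. With $u,v$ fresh, add the conjuncts
\[
(\forall[u,v]\in z)(u\ne u)\qquad\text{and}\qquad
(\forall u\in\bar\pi(x_f))(u\ne u)
\]
for all free set variables $z$ and map variables $f$ of $\varphi$. They
say that $z$ contains no pairs and that $x_f$ contains only pairs. The
result is a \One-formula $\varphi'$, obtained in linear time.

Let $\varphi$ be satisfiable. Since no Kuratowski pair is a natural
number, $\pi(u,v)=\omega\cup\{\pi_{\mathsf{Kur}}(u,v)\}$ is a pairing
function. Take the model $I$ given for this $\pi$ by
Lemmas~\ref{EXTRACT} and~\ref{REALIZE}, and put $Ix_f=If$. All pairs
are infinite, whereas the set variables of $\varphi$, free or bound,
take only hereditarily finite values. These values contain no pairs, so
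$\bar\pi$ leaves them unchanged, and $I\models\varphi'$.

Conversely, let $I\models\varphi'$ and put $If=Ix_f$, which is a set of
pairs. Write $u\in'v$ if $u\in v$ and $u$ is not a pair. Then $\varphi$
is true in $I$ when membership between set variables is read as $\in'$.
The proof of Lemma~\ref{EXTRACT} uses only two properties of this
membership relation: it increases rank, and different values of free
set variables have different members. Both hold for $\in'$, the second
because those values contain no pairs. The same proof, with
$e(i)\in'e(j)$ in (\ref{EMB}), thus yields a diagram in which $\varphi$
is true. By Lemma~\ref{REALIZE}, $\varphi$ is satisfiable.
\end{proof}

\section{Some undecidable extensions of \Lang}\label{UNDEC}

Let $\dom(f)$, $\range(f)$, $f[x]$, and $f\circ g$ denote the domain,
range, image, and composition of maps, regarded as binary relations. As
in \cite{CL12}, composition is read from left to right.

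Cantone and Longo show that normalized conjunctions with two added
literals $x\subseteq\dom(f)$ have an undecidable satisfiability
problem. They encode a tiling problem, using the two literals to
characterize a Peano system. We keep their idea of representing each
domino type by a map. For the coordinates, however, any infinite walk
along a relation will do, and one literal provides it.

\begin{definition}
A \emph{domino system} is a finite nonempty set $D$ together with
subsets $H(d),V(d)\subseteq D$ for each $d\in D$. A \emph{tiling} is a
function $t:\omega\times\omega\to D$ with $t(i+1,j)\in H(t(i,j))$ and
$t(i,j+1)\in V(t(i,j))$ for all $i,j$.
\end{definition}

By Berger's theorem \cite{Ber66} (see also \cite{BGG97}), it is
undecidable whether a given domino system has a tiling.

\begin{theorem}\label{DOM}
Satisfiability is undecidable for normalized \Lang-conjunctions
extended with a single literal of the form $x\subseteq\dom(f)$.
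\end{theorem}

\begin{proof}
Given a domino system, take set variables $z,N$ and map variables $S$
and $Q_d$, for $d\in D$. Let $T_d(x,y)$ abbreviate
$[x,y]\in Q_d\wedge\bigwedge_{c\ne d}[x,y]\notin Q_c$, so that at most
one $T_d$ holds of any given $x,y$. Consider the formula
\begin{multline*}
z\in N\ \wedge\ N\subseteq\dom(S)\ \wedge\
(\forall[x,x']\in S)(x'\in N)\ \wedge{}\\
(\forall[x,x']\in S)(\forall[y,y']\in S)
\bigvee_{\substack{d\in D\\ d'\in H(d),\ d''\in V(d)}}
\bigl(T_d(x,y)\wedge T_{d'}(x',y)\wedge T_{d''}(x,y')\bigr),
\end{multline*}
where an empty disjunction stands for $x\ne x$.

A tiling $t$ gives a model: interpret $z$ as $0$, $N$ as $\omega$, $S$
as the successor relation on $\omega$, and $Q_d$ as the relation
$t^{-1}(d)$.

Conversely, let $I$ be a model. The first three conjuncts yield a
sequence $u_0=Iz,u_1,u_2,\dots$ of members of $IN$, not necessarily
distinct, with $\pi^I(u_i,u_{i+1})\in IS$ for all $i$. Apply the last
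conjunct with $(x,x',y,y')=(u_i,u_{i+1},u_j,u_{j+1})$. It shows that
$T_d(u_i,u_j)$ holds for some $d$, necessarily unique, which we call
$t(i,j)$. The same instance then gives $t(i+1,j)\in H(t(i,j))$ and
$t(i,j+1)\in V(t(i,j))$. So $t$ is a tiling.
\end{proof}

\begin{corollary}
Satisfiability is undecidable for normalized \Lang-conjunctions
extended with a single literal of any one of the forms
$x\subseteq\range(f)$, $x\subseteq f[y]$, and $f\subseteq g\circ g'$.
\end{corollary}

\begin{proof}
We argue as in \cite{CL12}. With $f,g,w$ fresh, replace
$N\subseteq\dom(S)$ in the preceding proof by, respectively,
\begin{align*}
&(\forall[y,x]\in g)([x,y]\in S)\ \wedge\ N\subseteq\range(g),\\
&(\forall[y,x]\in g)([x,y]\in S)\ \wedge\ N\subseteq g[w],\\
&(\forall x\in N)([x,x]\in f)\ \wedge\ f\subseteq S\circ g.
\end{align*}
Each of these implies $N\subseteq\dom(S)$. Conversely, if
$N\subseteq\dom(S)$, then all three hold when $g$ is the inverse of
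$S$, $w$ is the range of $S$, and $f$ is the identity on $N$.
\end{proof}

Repeating the added literal gives the two-literal statements of
\cite{CL12}.

\section{Conclusions and future work}\label{CONC}

A \Lang-formula is satisfiable exactly when it is true in a diagram
with quadratically many nodes. This one fact yields the upper bounds of
\cite{CL12} and the sharp bound $\Sigma_2^p$. The construction also
shows that satisfiability does not depend on the pairing function, and
that with Kuratowski pairs every satisfiable formula has a hereditarily
finite model.

The absence of nesting was used only at the end of
Lemma~\ref{REALIZE}, where it keeps the tags out of reach of the
quantifiers. The separation of the two sorts allowed us to define the
maps after the sets. Atoms such as $f\in x$, proposed for study in
\cite{CL12}, would bring the maps into the recursion, and it is natural
to ask how much of the present argument carries over to them.

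\end{document}
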